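# Maximum Bayes Factors Based on Test Statistics from Replicated Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much evidence against a true null hypothesis can be obtained from $S$ independent replications when the prior distribution of their standardized effect sizes is chosen after the data are seen. For one-sided $z$ tests, two-sided $z$ tests, and $\chi^2$ tests with common degrees of freedom, the combined log Bayes factor, maximized over all priors on the effect magnitude, is $O_p(\sqrt{\log S})$. The bound is non-asymptotic, has an exponential tail, and holds uniformly over all configurations of sample sizes. Its order is attained when the ratios of the sample sizes are bounded. For $t$ and $F$ tests from experiments of one fixed size, the order is instead $\log S$.

## 1. Introduction

Bayes factors based on test statistics (BFBOTs; Johnson, 2005) were indexed by standardized effects in Johnson, Pramanik and Shudde (2023) to produce Bayes factor functions (BFFs). Datta, Shudde and Johnson (2023), hereafter D23, introduced a dispersion parameter $r$ into the priors. They multiplied the Bayes factors from twenty replications of unequal size, estimated $r$ from the same statistics, and reported the maximum of the resulting curve. Datta et al. (2025) also estimate hyperparameters from replications, within other prior families. A prior fitted in this way overstates the evidence against the null hypothesis, and one would like to know by how much.

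For a single experiment, the classical answer is to maximize the Bayes factor over all priors (Edwards, Lindman and Savage, 1963; Berger and Sellke, 1987). For $S$ experiments, the logarithm of that maximum is a nonparametric likelihood ratio statistic for a mixture. Hartigan (1985) showed that such statistics can diverge under the null hypothesis, and Liu and Shao (2004) obtained the order $\log\log S$ for two-component normal mixtures. For arbitrary normal mixtures with equal variances, Jiang and Zhang (2016) gave an upper bound of order $(\log S)^2$. Jiang and Zhang (2019) reduced it to $\log S$ under a restriction on the support of the prior, and proved a lower bound of order $\sqrt{\log S}$. Results on mixture likelihoods with unequal variances typically assume that the variances are bounded above and below (e.g., Jiang, 2020).

In this article we prove an upper bound of order $\sqrt{\log S}$ for the $z$ and $\chi^2$ tests of D23, with no restriction on the support of the prior or on the sample sizes. We also show that this order cannot be improved, and that it does not carry over to $t$ and $F$ tests. Our priors for $z$ tests are one-sided or symmetric, as in D23. Jiang and Zhang also allow asymmetric priors that charge both signs, which we do not treat. To our knowledge, their upper bounds were the best available for our classes even with equal sample sizes.

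## 2. BFBOTs and unrestricted prior alternatives

Consider $S$ independent experiments that use the same type of test. We write

- $n_i>0$ for the sample size, or effective sample size, of experiment $i$;
- $\omega\ge0$ for the magnitude of a standardized effect, and $\lambda_i=\sqrt{n_i}\,\omega$, so that the non-centrality parameter is $\lambda_i$ for $z$ and $t$ tests and $\lambda_i^2$ for $\chi^2$ and $F$ tests;
- $b(x\mid\lambda)$ for the ratio of the non-central to the central density of the test statistic $x$, taken in absolute value for two-sided tests;
- $B_i(G)=\int b(x_i\mid\sqrt{n_i}\,\omega)\,G(d\omega)$ for the BFBOT of experiment $i$ under a prior $G$ on $[0,\infty)$.

Under the alternative hypothesis the effects are drawn independently from $G$, so the combined Bayes factor is $\prod_iB_i(G)$. Our object of study is

$$\Lambda_S=\sup_G\sum_{i=1}^S\log B_i(G),$$

where the supremum is over all probability distributions on $[0,\infty)$. The point mass $\delta_0$ shows that $\Lambda_S\ge0$. Unless stated otherwise, $P$ and $E$ refer to the null hypothesis that all effects are zero.

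**Table 1.** Null behavior of the maximum log Bayes factor.

| Test | Sample sizes | Order of $\Lambda_S$ |
|---|---|---|
| One- or two-sided $z$; $\chi^2_k$ | arbitrary | at most $\sqrt{\log S}$ |
| One- or two-sided $z$; $\chi^2_k$ | bounded ratios | exactly $\sqrt{\log S}$ |
| One- or two-sided $t$; $F_{k,m}$ | equal and fixed | exactly $\log S$ |

The rows of Table 1 correspond to the following theorems, which are proved in the Supplemental Material. For $z$ and $t$ tests we set $k=1$.

**Theorem 1.** *For one-sided $z$, two-sided $z$ and $\chi^2_k$ tests there is a constant $C$, depending only on $k$, such that for all $S\ge2$, all $n_1,\dots,n_S>0$ and all $u\ge0$,*

$$P\big\{\Lambda_S>C(\sqrt{\log S}+u)\big\}\le e^{-u}
\qquad\text{and}\qquad
P(\Lambda_S=0)\ge e^{-C\sqrt{\log S}}.$$

**Theorem 2.** *For the same tests, suppose that $\max_in_i/\min_in_i\le\rho$ for a fixed $\rho$. There is $c=c(k,\rho)>0$ such that $P(\Lambda_S\ge c\sqrt{\log S})\to1$ as $S\to\infty$.*

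**Theorem 3.** *For one-sided $t_m$, two-sided $t_m$ and $F_{k,m}$ tests with a common sample size and fixed degrees of freedom, there is $c=c(k,m)>0$ such that, for every $\varepsilon>0$,*

$$P\{c\log S\le\Lambda_S\le(1+\varepsilon)\log S\}\to1 .$$

The proof of Theorem 1 has two parts.

1. A concentration argument bounds $\Lambda_S$, with high probability, by a multiple of $1-\log P(\Lambda_S=0)$.
2. The event $\Lambda_S=0$ occurs when the process $\sum_i\{b(x_i\mid\lambda_i)-1\}$, indexed by the scalar $\omega$, never becomes positive. We bound the probability of this event from below by counting level crossings.

The main difficulty is that the sample sizes may spread over arbitrarily many scales. Lemma 4 deals with this through an identity that sums the contributions of all scales at once.

## 3. Selection of prior hyperparameters from the data

The default scale parameters of D23 are proportional to $n_i$. For each prior mode and each order $r$, their priors on the non-centrality parameters therefore come from a single distribution $G$ of standardized effects. It follows that the combined log BFF never exceeds $\Lambda_S$, whatever rule is used to choose the mode, the order, or the prior family.

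**Corollary.** *In the setting of Theorem 1, let $0<\alpha<1$ and $y=C\{\sqrt{\log S}+\log(1/\alpha)\}$.*

*(i) Every data-dependent prior $\hat G$ satisfies $P\{\prod_iB_i(\hat G)>e^y\}\le\alpha$.*

*(ii) If the effects are drawn from $G$, and $H_i^2=1-E\sqrt{B_i(G)}$ is the squared Hellinger distance between the two hypotheses in experiment $i$, then*

$$P_G(\Lambda_S\le y)\le\exp\Big(y/2-\sum_iH_i^2\Big).$$

Part (i) is immediate. Part (ii) follows from $\Lambda_S\ge\sum_i\log B_i(G)$ and Markov's inequality applied to $\prod_iB_i(G)^{-1/2}$.

Thus the allowance needed for fitting an entire prior distribution is of smaller order than the penalty $\tfrac12\log S$ that BIC attaches to one parameter. A test that makes this allowance detects every sequence of alternatives with $\sum_iH_i^2/\sqrt{\log S}\to\infty$.

## 4. Examples

Two examples with one-sided $z$ tests show where the rate comes from. Put $\hat b_i=\sup_\lambda b(z_i\mid\lambda)=\exp\{(z_i^+)^2/2\}$.

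If each experiment were allowed its own prior, the maximum log Bayes factor would be $\sum_i\log\hat b_i$, which has mean $S/4$. One might expect a common prior to do nearly as well when the sample sizes are very different, since it can then place a separate atom at the best effect size for each experiment. Theorem 1 shows that it cannot.

To see why, fix the statistics and let $n_i/n_{i+1}\to\infty$ for every $i$. Put mass $\theta_i\prod_{j>i}(1-\theta_j)$ at $z_i/\sqrt{n_i}$ and the remaining mass at zero, where $\theta_i=0$ if $z_i\le0$. The atom intended for experiment $i$ looks like a null effect to smaller experiments, and has likelihood ratio tending to zero in larger ones. The combined log Bayes factor tends to

$$\sum_i\big\{(i-1)\log(1-\theta_i)+\log(1-\theta_i+\theta_i\hat b_i)\big\}.$$

The $i$th term can be made positive only if $\hat b_i>i$. The expected number of such experiments is

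$$\sum_{i\le S}\{1-\Phi(\sqrt{2\log i})\}\sim\sqrt{(\log S)/\pi}.$$

If $\hat b_i>4i$, which also happens for order $\sqrt{\log S}$ experiments, then $\theta_i=1/(2i)$ gains at least $\log2-1/2$. So the order in Theorem 1 is also attained with widely separated sample sizes. Here it comes from a few extreme statistics, whereas in Theorem 2 it comes from small fluctuations of many statistics.

## 5. Discussion

For $z$ and $\chi^2$ tests, unrestricted empirical Bayes selection of a common prior produces a combined Bayes factor of at most $\exp\{O_p(\sqrt{\log S})\}$ against a true null hypothesis. This grows more slowly than every power of $S$, however the sample sizes are arranged.

Our constants are not numerically useful. For given sample sizes, however, the null distribution of $\Lambda_S$ involves no unknown parameters and can be simulated. Theorem 1 also calibrates $z$-based Bayes factors computed from the normal scores of any independent, exactly uniform $p$-values.

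We have not determined the worst-case order for Bayes factors based directly on $t$ or $F$ statistics with unequal sample sizes, which is the situation in the example of D23. Theorem 3 shows that it is at least $\log S$.

## References

Berger, J. O. and Sellke, T. (1987). Testing a point null hypothesis: the irreconcilability of P values and evidence. *J. Amer. Statist. Assoc.* 82.

Datta, S., Guha, R., Shudde, R. and Johnson, V. E. (2025). On Bayes factor functions. arXiv:2506.16674.

Datta, S., Shudde, R. and Johnson, V. E. (2023). Bayes factors based on test statistics and non-local moment prior densities. arXiv:2310.16213.

Edwards, W., Lindman, H. and Savage, L. J. (1963). Bayesian statistical inference for psychological research. *Psychol. Rev.* 70.

Groeneboom, P. and Pyke, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.* 11.

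Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. *Proc. Berkeley Conference in Honor of J. Neyman and J. Kiefer*, Vol. II.

Jiang, W. (2020). On general maximum likelihood empirical Bayes estimation of heteroscedastic IID normal means. *Electron. J. Stat.* 14.

Jiang, W. and Zhang, C.-H. (2016). Generalized likelihood ratio test for normal mixtures. *Statist. Sinica* 26.

Jiang, W. and Zhang, C.-H. (2019). Rate of divergence of the nonparametric likelihood ratio test for Gaussian mixtures. *Bernoulli* 25.

Johnson, V. E. (2005). Bayes factors based on test statistics. *J. R. Stat. Soc. B* 67.

Johnson, V. E., Pramanik, S. and Shudde, R. (2023). Bayes factor functions for reporting outcomes of hypothesis tests. *Proc. Natl. Acad. Sci.* 120.

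Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11.

Liu, X. and Shao, Y. (2004). Asymptotics for the likelihood ratio test in a two-component normal mixture model. *J. Statist. Plann. Inference* 123.

Maurey, B. (1991). Some deviation inequalities. *Geom. Funct. Anal.* 1.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell Syst. Tech. J.* 41.

Talagrand, M. (1991). A new isoperimetric inequality and the concentration of measure phenomenon. *Lecture Notes in Math.* 1469.

---

# Supplemental Material: proofs of the results in Table 1

## Preliminaries

In the proof of Theorem 1, the constants $c,C>0$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $k$. They may change from line to line. Put $s_i=\sqrt{n_i}$ and order the experiments so that $s_1\ge\dots\ge s_S$.

For a one-sided $z$ test, let $x=z$, $\eta=1$ and $d=1$. For a $\chi^2_k$ test, including the two-sided $z$ test, let $x\ge0$ be the square root of the statistic, let $\eta$ be one coordinate of a uniform unit vector in $\mathbb R^k$, and let $d=2$. In both cases the null density is $p(x)\propto x^{k-1}e^{-x^2/2}$, and

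$$b(x\mid\lambda)=e^{-\lambda^2/2}\,\Psi(\lambda x),\qquad\Psi(v)=Ee^{v\eta}.$$

The function $\log\Psi$ is convex, and $0\le\Psi'\le\Psi$ on the range of $\lambda x$. Hence $b$ is nondecreasing in $x$, and $b\le\exp(\lambda x^+-\lambda^2/2)$. The Taylor coefficients of $\Psi$ are nonnegative, so $\log\Psi'(e^\tau)$ is convex in $\tau$.

Laplace's method at $\eta=1$ gives, for $v\ge1$,

$$\Psi(v)\asymp\Psi(v)-1\asymp\Psi'(v)\asymp e^vv^{-(k-1)/2},\qquad
\frac{v\Psi'(v)}{\Psi(v)}=v+O(1),\qquad\frac{v\Psi''(v)}{\Psi'(v)}=v+O(1).\tag{1}$$

The last two statements use $E\{(1-\eta)e^{v\eta}\}\le C\Psi(v)/v$. The upper bound on $\Psi$ and the estimate of $v\Psi'/\Psi$ hold on the whole range of $\lambda x$. Gaussian integration and Jensen's inequality give

$$E\{b(x\mid\lambda)b(x\mid\lambda')\}=\Psi(\lambda\lambda'),\qquad E\,b(x\mid\lambda)^4\le e^{6\lambda^2}.\tag{2}$$

Let $Q(t\mid\lambda)$ be the probability that $x>t$ when the parameter is $\lambda$. The divergence theorem gives

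$$\partial_\lambda Q(t\mid\lambda)=p(t)e^{-\lambda^2/2}\Psi'(\lambda t)\in[0,\ p(t)b(t\mid\lambda)].\tag{3}$$

We also use $Q(t\mid0)\asymp p(t)/t$ for $t\ge1$.

Put $\mu(\lambda)=\min(1,\lambda^d)$. Let $x_0=-1$ if $d=1$, and $x_0=1/2$ if $d=2$. Since $\Psi(v)\le e^{v^2/2}$ when $d=2$,

$$b(x\mid\lambda)\le1-c\,\mu(\lambda)\qquad(x\le x_0).\tag{4}$$

Write $b_i=b(x_i\mid\lambda_i)$. For any collection of experiments, let

$$X(\omega)=\sum_i(b_i-1).$$

This is the gradient function of Lindsay (1983) at $\delta_0$. Let $A$ be the event that, for the full collection, $X(\omega)\le0$ for all $\omega\ge0$. Since $\log B\le B-1$, we have $\Lambda_S=0$ on $A$.

We use two published inequalities.

- **Harris (1960).** Events that are decreasing in each of several independent real variables are positively correlated.
- **Talagrand (1991), with the constants of Maurey (1991).** Let $w$ have independent coordinates with density $e^{-|w_i|}/2$, and let $K_1,K_2$ be the $\ell_1$ and $\ell_2$ unit balls. For every Borel set $A'$ and $t>0$,
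$$P\{w\notin A'+6\sqrt t\,K_2+9t\,K_1\}\le e^{-t}/P(w\in A').$$

## Upper bound for z and χ² tests

**Lemma 1.** *For all $u>0$, $\ P\big[\Lambda_S>C\{u-\log P(A)\}\big]\le2e^{-u}$.*

*Proof.* For a prior $G$, put

$$v_i=\frac{B_i(G)-1}{2},\qquad\mathcal L(G)=\sum_i\log(1+v_i),\qquad m_i=\int\mu(\lambda_i)\,dG.$$

Let $\Lambda^*=\sup_G\mathcal L(G)$, which is finite. By concavity, $\Lambda_S\le2\Lambda^*$. Fix $G$ with $\mathcal L(G)\ge0$, and set $a_i=\min(1,v_i^++m_i)$.

*Step 1: the size of $(a_i)$.* We have

$$\log(1+v/2)-\tfrac12\log(1+v)=\tfrac12\log\Big\{1+\frac{v^2}{4(1+v)}\Big\}\ge c\min(1,v^2).$$

Evaluating $\mathcal L$ at $(G+\delta_0)/2$ therefore gives $\sum_i\min(1,v_i^2)\le C\Lambda^*$. By (4), it follows that $\sum_im_i^2\,1\{x_i\le x_0\}\le C\Lambda^*$.

Let $q=P(x\le x_0)$ and

$$D=\max_{0\le j\le S}\sum_{i\le j}\big(1-2q^{-1}1\{x_i\le x_0\}\big).$$

This is the maximum of a random walk with bounded increments of mean $-1$, so $P(D>Cu)\le e^{-u}$. Since $1\ge m_1\ge\dots\ge m_S\ge0$, summation by parts gives

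$$\sum_im_i^2\le2q^{-1}\sum_im_i^2\,1\{x_i\le x_0\}+D.$$

Hence

$$\sum_ia_i^2\le C(\Lambda^*+D).\tag{5}$$

*Step 2: a one-sided Lipschitz bound.* We claim that

$$\partial_xb\le4(1+|x|)\,\mu(\lambda)\,(1+b).$$

For $\lambda\le1$ this is clear if $d=1$, and it follows from $\Psi'(v)\le v\Psi(v)$ if $d=2$. For $\lambda\ge1$, use $\partial_xb\le\lambda b$, and note that $\lambda b\le\lambda e^{-\lambda^2/4}\le1$ when $\lambda>4(1+|x|)$.

Write $x_i=T(w_i)$, where $T$ is increasing and $w_i$ has density $e^{-|w|}/2$. At $x=T(w)$,

$$T'(w)=\frac{\min\{Q(x\mid0),\,1-Q(x\mid0)\}}{p(x)}\le\frac{C}{1+|x|}.$$

Consequently

$$\partial_w\log(1+B_i)\le C\min\Big\{1,\ m_i+\int(b-1)^+dG\Big\}.$$

The last integral is nondecreasing in $x$, and it vanishes for $x<0$. For $x\ge0$ it is at most $(B_i-1)^++m_i$, because $(1-b)^+\le\mu(\lambda)$ there. So the derivative is at most $Ca_i$ everywhere to the left of the observed $w_i$. It is nonnegative everywhere.

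If $\mathcal L'(G)$ is computed from another data vector $w'$, it follows that

$$\mathcal L(G)-\mathcal L'(G)\le C\sum_ia_i|w_i-w_i'|.\tag{6}$$

*Step 3.* Put $t=u-\log P(A)$. With probability at least $1-e^{-u}$, there is a vector $w'$ at which $A$ holds and for which $w-w'\in6\sqrt tK_2+9tK_1$. At that vector $\mathcal L'(G)\le0$ for every $G$. By (5), (6) and $a_i\le1$,

$$\Lambda^*\le C\big\{\sqrt{t(\Lambda^*+D)}+t\big\}.$$

Thus $\Lambda^*\le C(t+D)$, and the tail bound for $D$ completes the proof. ∎

It remains to bound $P(A)$ from below. The next lemma combines a crossing estimate of Kac–Rice type with the use of positive correlation in barrier problems, which goes back to Slepian (1962).

**Lemma 2.** *Let $U(v)$, for $v$ in an interval, be locally absolutely continuous in $v$ and nondecreasing in each of the independent variables $x_i$. Suppose that, for some $a>0$, $P\{U(v)\le-a\}\ge a$ for all $v$. Put*

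$$\kappa=\int E\big[|U'(v)|\,1\{U(v)>-a\}\big]\,dv.$$

*Then $P(\sup U\le0)\ge(a/2)^{1+2\kappa/a^2}$.*

*Proof.* Split the interval into at most $1+2\kappa/a^2$ pieces, each contributing at most $a^2/2$ to $\kappa$. Fix a point $v_0$ in a piece $I$. If $U(v_0)\le-a$ and $\sup_IU>0$, then $\int_I|U'|1\{U>-a\}\ge a$. By Markov's inequality this has probability at most $a/2$. So $P(\sup_IU\le0)\ge a/2$, and Harris's inequality combines the pieces. ∎

The pointwise hypothesis of Lemma 2 holds, with $a$ depending only on $c$ and $C$, whenever

$$U=M-\theta,\qquad EM=0,\qquad EM^4\le C,\qquad0\le\theta\le C,\qquad EM^2+\theta\ge c,\tag{7}$$

with $\theta$ nonrandom. Indeed, $EU^-\ge\max(\theta,E|M|/2)$ and $E|M|\ge(EM^2)^{3/2}/(EM^4)^{1/2}$. So the Paley–Zygmund inequality applies to $U^-$.

**Lemma 3.** *Let $W\ge2$. For any finite collection of experiments with $s_i\omega_*\le W$ for all $i$,*

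$$P\{X\le0\text{ on }[0,\omega_*]\}\ge e^{-CW}.$$

*Proof.* *Step 1: the case $W=2$.* The function $\gamma(x,\lambda)=\{b(x\mid\lambda)-1\}/\lambda^d$ extends smoothly to $\lambda=0$ and is nondecreasing in $x$. For $0\le\lambda\le2$ it satisfies

$$|\gamma|+|\partial_\lambda\gamma|\le Ce^{3|x|},\qquad E\gamma=0,\qquad E\gamma^2=\frac{\Psi(\lambda^2)-1}{\lambda^{2d}}\ge c.$$

The process

$$U(\omega)=\Big(\sum_is_i^{2d}\Big)^{-1/2}\sum_is_i^d\,\gamma(x_i,s_i\omega)$$

has the sign of $X(\omega)$ for $\omega>0$. It satisfies (7) with $\theta=0$, and $E(U')^2\le C\max_is_i^2\le C/\omega_*^2$. Hence $\kappa\le C$, and Lemma 2 applies.

*Step 2: one dyadic interval.* Suppose that $v\ge1$ and $1/v\le s_i\le1$ for all $i$. We show that

$$P\{X\le0\text{ on }[v,2v]\}\ge e^{-Cv}.\tag{8}$$

Let $\psi(y)=\min(y,1)$ and $H(y)=\int_0^y\psi$. Define $\ell(\omega)$ and $y_i=b_ie^{-\ell}$ by

$$\sum_iEH(y_i)=\tfrac12.\tag{9}$$

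The $y_i$ have no atoms, so $\ell$ is $C^2$ by the implicit function theorem. Jensen's inequality gives $H(e^{-\ell})\le1/2$, that is, $\ell\ge0$. Put

$$V_0=\sum_iE\psi(y_i)^2,\qquad V_1=\sum_iE\{\partial_\omega\psi(y_i)\}^2,\qquad\theta=\sum_iE(y_i-1)^+,\qquad\Gamma=\sum_iE\,y_i\psi(y_i).$$

Equation (9) says that $V_0+2\theta=1$. Hence $\Gamma=V_0+\theta\in[1/2,1]$.

Differentiating (9) once gives

$$\Gamma\ell'=e^{-\ell}\sum_is_iE\{\psi(y_i)\,\partial_\lambda b_i\}.$$

Integration by parts writes each expectation as $\int\partial_x\psi(y_i)\,\partial_\lambda Q\,dx$. Since $0\le\partial_x\psi(y_i)\le\lambda_i\psi(y_i)$, equation (3) places it in $[0,\lambda_iE\{\psi(y_i)b_i\}]$. Therefore $0\le\ell'\le\omega$.

Log-convexity of $\Psi$ gives $(\log y_i)''\ge-1-\ell''$, and hence $y_i''\ge-(1+\ell'')y_i$. Differentiating (9) twice,

$$0=V_1+\sum_iE\{\psi(y_i)y_i''\}\ge V_1-\Gamma(1+\ell'').$$

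So $V_1\le1+\ell''$, and

$$\int_v^{2v}V_1\le3v,\qquad\int_v^{2v}\sqrt{V_1}\le2v.\tag{10}$$

Consider $U=\sum_i\{\psi(y_i)-e^{-\ell}\}=M-\theta$, where $M$ is centered. The summands of $M$ are bounded by 1 and $EM^2\le1$, so $EM^4\le4$.

Since $\lambda_i\ge1$ and $\ell\ge0$, we have $y_i\le1$ when $x_i\le1/2$. Also, by log-convexity, $\Psi(\lambda/4)\le(1-c)\Psi(\lambda/2)$ for $\lambda\ge1$. Thus $\psi(y_i)$ at $x_i=1/4$ is at most $1-c$ times its value at $x_i=1/2$. Comparing two independent copies gives

$$\operatorname{Var}\psi(y_i)\ge c^2P(x\le\tfrac14)\,E\{\psi(y_i)^2;\,x_i\ge\tfrac12\}\ge c'E\psi(y_i)^2.$$

So (7) holds. Moreover, $\operatorname{Var}U'\le V_1$ and $|EU'|=|V_0'|/2\le\sqrt{V_1}$. By (10), $\kappa\le4v$, and Lemma 2 gives $P(\sup U\le0)\ge e^{-Cv}$.

Let $p_i=P(\sup_{[v,2v]}y_i>1)$, which is at most $P(x>1/2)<1$. On this event $\psi(y_i)^2$ reaches 1, so its initial value and its total variation add up to at least 1. Hence

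$$\sum_ip_i\le V_0(v)+2\int_v^{2v}\sqrt{V_0V_1}\le Cv.$$

With probability at least $e^{-Cv}$, therefore, no $y_i$ exceeds 1 on $[v,2v]$. On that decreasing event $U=e^{-\ell}X$. Harris's inequality now gives (8).

*Step 3.* Rescale so that $\omega_*=W$ and $s_i\le1$. Apply Step 1 on $[0,2]$. On each interval $[v,2v]$ with $v=2,4,8,\ldots\le W$, apply Step 1 to the experiments with $s_i<1/v$ and Step 2 to the others. Harris's inequality combines these events, and $\sum v\le2W$. ∎

The next lemma places no condition on the sample sizes.

**Lemma 4.** *There is $R_0=R_0(k)$ such that, for $R\ge R_0$ and any collection of at most $R^{1.05}$ experiments,*

$$P\Big\{\sup_{\omega\ge0}X(\omega)\le R/2\Big\}\ge e^{-C\sqrt{\log R}}.$$

*Proof.* Put $L=\log R$, and take $R$ large throughout. Primes on functions of $\omega$ now denote derivatives with respect to $\tau=\log\omega$. Integrals are over $\tau\in\mathbb R$ unless stated otherwise.

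*Step 1: thresholds.* For numbers $t_i$ between $\sqrt{2\log(R/4)}$ and $\sqrt{2.2L}$, define

$$N(\omega)=R/4+\sum_iQ(t_i\mid\lambda_i),\qquad h_i(\omega)=\frac{b(t_i\mid\lambda_i)}{N(\omega)}.$$

The quantity $\sup_\omega h_i$ is continuous in the vector of thresholds. It is at most 1 when $t_i$ is at its lower limit. It exceeds 1 when $t_i$ is at its upper limit, because (1) then gives $b(t_i\mid t_i)\ge cR^{1.1}L^{-(k-1)/2}$. By the Poincaré–Miranda theorem we may choose the thresholds so that

$$\sup_\omega h_i(\omega)=1\quad\text{for every }i.\tag{11}$$

If $\lambda_i\le0.6t_i$, then $h_i\le4R^{-1}e^{0.42t_i^2}<1$. So the supremum in (11) is attained at a point where $\lambda_i>0.6t_i$.

*Step 2: summing over scales.* Put $\ell=\log N$ and

$$f_i=\frac{\lambda_i\,p(t_i)\,e^{-\lambda_i^2/2}\,\Psi'(\lambda_it_i)}{N}.$$

By (3),

$$\sum_if_i=\ell',\qquad\int\ell'\le\log(1+4R^{0.05})\le L.\tag{12}$$

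By (1), $f_i\asymp\lambda_ip(t_i)h_i$ when $\lambda_i>0.6t_i$.

Where $\lambda_i>2t_i$, we have $Nf_i\le C\lambda_i^ke^{-\lambda_i^2/8}$. These ranges contribute at most 1 to $\sum_i(1+\lambda_i^2)f_i$, both pointwise and after integration. Where $\lambda_i\le2t_i$, monotonicity of $b$ gives

$$Nf_i\le C\lambda_it_i\,Q(t_i\mid0)\,b(t_i\mid\lambda_i)\le CL\,Q(t_i\mid\lambda_i).$$

Together with (12), these bounds show that

$$\ell'\le CL,\qquad\int\sum_i\lambda_i^2f_i\le CL^2.\tag{13}$$

Convexity of $\log\Psi'(e^\tau)$ gives $-(\log f_i)''\le2\lambda_i^2+\ell''$. The functions $f_i$, $f_i'$ and $\ell'$ vanish at $\tau=\pm\infty$. Integrating by parts and using (12),

$$\sum_i\int\frac{(f_i')^2}{f_i}=-\sum_i\int f_i(\log f_i)''\le2\int\sum_i\lambda_i^2f_i+\int\ell'\ell''\le CL^2.\tag{14}$$

The last step uses $\int\ell'\ell''=0$. Because of this cancellation, no bound on the curvature of $\ell$ is needed.

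*Step 3: the cost of truncation.* Let $p_i=Q(t_i\mid0)$. At the point where $h_i=1$, we have $f_i\ge ct_ip(t_i)\ge cLp_i$. By the Cauchy–Schwarz inequality, (12) and (14),

$$\sum_ip_i\le\frac CL\sum_i\int|f_i'|\le\frac CL\sqrt{L\cdot L^2}=C\sqrt L.$$

So the event that $x_i\le t_i$ for all $i$ has probability at least $e^{-C\sqrt L}$.

Let $P^*$ and $E^*$ denote conditioning on this event. The $x_i$ remain independent. Since $Q(t_i\mid\lambda_i)\ge p_i$,

$$E^*X=\sum_i\frac{p_i-Q(t_i\mid\lambda_i)}{1-p_i}\le\sum_ip_i+R/4-N\le R/2-N.$$

Put $Y=(X-E^*X)/N$. It suffices to prove that $P^*(\sup Y\le1)\ge e^{-C\sqrt L}$.

*Step 4: crossings after truncation.* Let $V_{0i}$ and $V_{1i}$ be the $P^*$-variances of $b_i/N$ and $(b_i/N)'$. Their sums over $i$ are $V_0=E^*Y^2$ and $V_1=E^*(Y')^2$.

Suppose first that $\lambda_i>0.6t_i$, and write $x=t_i-\zeta$ with $\zeta\ge0$. In the following application of (1), the powers of $x/t_i$ coming from $p$ and from $\Psi^2$ cancel:

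$$p(x)\,b(x\mid\lambda_i)^2\le C\,p(t_i)\,b(t_i\mid\lambda_i)^2\,e^{-(2\lambda_i-t_i)\zeta}.$$

Here $2\lambda_i-t_i\ge\lambda_i/3$. Also by (1),

$$\big[\log\{b(x\mid\lambda_i)/N\}\big]'=(\log f_i)'-\lambda_i\zeta+O(1).$$

Integrate over $\zeta$, and use $h_i\le1$ to obtain $p(t_i)h_i^2/\lambda_i\le Cf_i/L$. This gives

$$V_{0i}\le\frac{Cf_i}{L},\qquad V_{1i}\le\frac CL\Big\{f_i+\frac{(f_i')^2}{f_i}\Big\}.$$

Suppose next that $\lambda_i\le0.6t_i$, so that $e^{\lambda_i^2}\le R^{0.8}$. By (2), $E(b-1)^2\le\lambda^2e^{\lambda^2}$ and $E(\partial_\lambda b)^2\le(1+\lambda^2)e^{\lambda^2}$. Hence

$$V_{0i}+V_{1i}\le CR^{-1.2}\{\lambda_i^2+\lambda_i^4+(\ell')^2\}.$$

By (12) and (13), these ranges contribute at most $CR^{-0.15}L^2\le1$ in total, both pointwise and after integration.

Combining the two cases with (12)–(14),

$$\sup V_0\le C,\qquad\int V_0\le C,\qquad\int V_1\le CL.$$

Apply Lemma 2 under $P^*$ to $U=Y-1$. Cantelli's inequality gives $P^*(Y\le1/2)\ge a$ for a constant $a\in(0,1/2]$. Since $1\{U>-a\}\le2|Y|$,

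$$\kappa\le2\int\sqrt{V_0V_1}\le C\sqrt L.$$

This proves the lemma. ∎

**Proof of Theorem 1.** Take $R_0$ to be a sufficiently large integer. If $S<R_0$, then (4) gives $P(A)\ge P(x\le x_0)^{R_0}$.

Otherwise let $R_{j+1}=\lfloor R_j^{1.05}\rfloor$ and $L_j=\log R_j$, and let $J$ be the last index with $R_J\le S$. Define the increasing sequence

$$\omega_j=4\sqrt{L_j}/s_{R_j}\quad(0\le j\le J),\qquad\omega_{J+1}=\infty.$$

Consider the following decreasing events, with $0\le j\le J$.

- $A^0$: $x_i\le x_0$ for all $i\le R_0$.
- $A_j^1$: $x_i\le1.5\sqrt{L_j}$ for all $i\le R_j$.
- $A_j^2$: the experiments with $R_j<i\le R_{j+1}$ contribute at most $R_j/2$ to $X$ at every $\omega$.
- $A_j^3$: the experiments with $i>R_j$ contribute at most 0 to $X$ on $[0,\omega_j]$.

We have $P(A^0)\ge c$, and a union bound gives $P(A_j^1)\ge1/2$. By Lemmas 4 and 3, respectively, $A_j^2$ and $A_j^3$ each have probability at least $e^{-C\sqrt{L_j}}$. The $L_j$ grow geometrically, so by Harris's inequality all the events hold together with probability at least $e^{-C\sqrt{\log S}}$.

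Suppose that they all hold. Then $X\le0$ on $[0,\omega_0]$, by $A^0$ and $A_0^3$. On $[\omega_j,\omega_{j+1})$ the experiments fall into three groups.

- Those with $i\le R_j$ have $\lambda_i\ge4\sqrt{L_j}$. By $A_j^1$, each has $b_i\le e^{-\lambda_i^2/8}\le1/2$, so together they contribute at most $-R_j/2$.
- Those with $R_j<i\le R_{j+1}$ contribute at most $R_j/2$.
- Those with $i>R_{j+1}$, if there are any, contribute at most 0 by $A_{j+1}^3$.

Thus $A$ holds, and

$$P(\Lambda_S=0)\ge P(A)\ge e^{-C\sqrt{\log S}}.$$

Lemma 1, applied with $u+\log2$ in place of $u$, gives the tail bound. ∎

## Lower bounds, and t and F tests

Constants may now also depend on $\rho$ or $m$.

**Lemma 5.** *Let $\omega_1,\dots,\omega_J$ be effects, where $J\to\infty$ and $J=O(\log S)$. Put $g_{ij}=b(x_i\mid s_i\omega_j)-1$ and $\sigma_j^2=\sum_iEg_{ij}^2$. Suppose that $\sigma_j^2\ge cS$, that $Eg_{ij}^4\le CS^{1/2}$, and that the matrix $\Sigma$ with entries $\sum_iE(g_{ij}g_{il})/(\sigma_j\sigma_l)$ has bounded operator norm. Then $P(\Lambda_S\ge c'J)\to1$ for some $c'>0$.*

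*Proof.* Let $Y_i=(g_{ij}/\sigma_j)_{j\le J}$, $\xi=\sum_iY_i$ and $\hat\Sigma=\sum_iY_iY_i^\top$. The Frobenius norm bound gives

$$E\|\hat\Sigma-\Sigma\|^2\le CJ^2S^{-1/2}\to0.$$

Each $\xi_j$ has mean zero, variance one and bounded fourth moment. Hence $E\xi_j^+\ge c$, and $E\|\xi^+\|\ge c\sqrt J$.

The norm $\|\xi^+\|$ is the maximum of $\langle v,\xi\rangle$ over nonnegative vectors $v$ with $\|v\|\le1$. Let $v^*$ be a maximizer and let $Y_i'$ be an independent copy of $Y_i$. The Efron–Stein inequality gives

$$\operatorname{Var}\|\xi^+\|\le\sum_iE\langle v^*,Y_i-Y_i'\rangle^2\le E\|\hat\Sigma\|+\|\Sigma\|\le C.$$

So $\|\xi^+\|^2\ge cJ$ with probability tending to one.

Fix a constant $a\ge2\|\Sigma\|+2$. Place mass $\xi_j^+/(a\sigma_j)$ at $\omega_j$. The sum of these masses tends to zero in probability. When it is at most $1/2$, place the remaining mass at zero. For the resulting prior,

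$$B_i-1=\langle\xi^+,Y_i\rangle/a\ge-1/2.$$

Since $\log(1+v)\ge v-v^2$ for $v\ge-1/2$, with probability tending to one

$$\Lambda_S\ge\|\xi^+\|^2\big(a^{-1}-a^{-2}\|\hat\Sigma\|\big)\ge\|\xi^+\|^2/(2a).\qquad∎$$

**Proof of Theorem 2.** Take $\omega_j=j/s_S$ and $J=\lfloor\sqrt{(\log S)/(12\rho)}\rfloor$. Then $1\le(s_i\omega_j)^2\le(\log S)/12$, so (2) gives the moment conditions of Lemma 5. By (1) and (2),

$$0\le E(g_{ij}g_{il})\le Ce^{-(j-l)^2/2}\,(Eg_{ij}^2\,Eg_{il}^2)^{1/2}.$$

The Cauchy–Schwarz inequality gives $0\le\Sigma_{jl}\le Ce^{-(j-l)^2/2}$. The row sums of $\Sigma$ are bounded, so Lemma 5 applies. ∎

**Proof of Theorem 3.** Represent the test by independent normal vectors $Z\in\mathbb R^k$ and $Z'\in\mathbb R^m$ with identity covariance matrices, where $\|EZ\|=\lambda$ and $EZ'=0$. Put $\varrho^2=\|Z\|^2+\|Z'\|^2$. The test statistic is an increasing function of $x=\|Z\|/\varrho$. For a one-sided $t$ test, take $EZ=\lambda$, and replace $\|Z\|$ by $Z$ in the definitions of $x$ and of the event $\mathcal E$ below.

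Under the null hypothesis $x$ and $\varrho$ are independent. Therefore

$$b(x\mid\lambda)=e^{-\lambda^2/2}\,E_\varrho\Psi(\lambda x\varrho),\qquad\varrho^2\sim\chi^2_{k+m}.$$

This function is nondecreasing in $x$. Evaluating it at $x=1$ and using (1) gives $\sup_xb(x\mid\lambda)\le C\lambda^m$ for $\lambda\ge1$.

*Lower bound.* The event $\mathcal E=\{\|Z\|>\lambda\|Z'\|\}$ has probability at least $c$ under $\lambda$, and at most $C\lambda^{-m}$ under the null hypothesis. By the Cauchy–Schwarz inequality, $Eb^2\ge c\lambda^m$. Hence $E(b-1)^2\ge c\lambda^m$ for all $\lambda$ above some $\lambda_0\ge1$.

Take $s_1\omega_j=2^j\lambda_0$ and $J=\lfloor(\log_2S)/(6m)\rfloor$. Since $Eb=1$, we have

$$Eb^4\le(\sup b)^3\le CS^{1/2},\qquad E\{b(x\mid\lambda)b(x\mid\lambda')\}\le C\min(\lambda,\lambda')^m.$$

Thus $|\Sigma_{jl}|\le C\,2^{-m|j-l|/2}$, and Lemma 5 gives the lower bound.

*Upper bound.* As a function of the $p$-value, $B_i(G)$ is a nonincreasing probability density on $(0,1)$, and it is the same function for every $i$. Let $\hat f$ be the maximum likelihood estimator among all nonincreasing densities, that is, the Grenander estimator. It is piecewise constant and assigns to each piece its empirical probability. Therefore

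$$\Lambda_S\le S\int_0^1\hat f\log\hat f\le S\int_0^1(\hat f-1)^2.$$

For a uniform sample, Groeneboom and Pyke (1983) proved that

$$\frac{S\int_0^1(\hat f-1)^2-\log S}{\sqrt{3\log S}}$$

converges in distribution to $N(0,1)$. The upper bound follows. ∎
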